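# Worst-Case Rank of MAP Inference for Random Dot Product Graphs via Spherical Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Palmer, and DeFord estimate the probability matrix of a random dot product graph by maximizing the Bernoulli log-likelihood minus $C$ times the trace. We determine how far this penalty can be relied on to lower the rank. Over all graphs on $n$ nodes, the largest rank of the estimate is $n-(1+o(1))C$ when $1\ll C\ll n$, and exactly $\lfloor n/2\rfloor$ when $C\ge 5n/2$. For penalties above the maximum degree, their analysis points to a bound of $n/2$. We show that this bound has a threshold at order $n^{2/3}$: it holds asymptotically when $C\gg n^{2/3}$ and can fail by a constant factor when $C\ge n^{2/3}/4$. Below the threshold the nullity is at least about $C^{3/2}$, and generalized quadrangles show that this exponent is optimal. We also prove that random regular graphs give rank $n-o(n)$ at every fixed penalty above the degree, and we exhibit a two-dimensional model on which no penalty gives both sublinear rank and consistency.

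**Key words.** random dot product graph, maximum a posteriori, conic programming, rank, spherical code, generalized quadrangle

**AMS subject classifications.** 90C22, 05C50, 62F15, 51E12, 05C80

## 1. Introduction

An embedding of a network is easiest to store, draw, and interpret when it uses few dimensions. Spectral methods fix the dimension in advance. Convex methods instead charge for the trace of the Gram matrix and let the optimizer choose the dimension, so a guarantee on its choice requires proof.

Wu, Palmer, and DeFord [14] introduced a convex method of this kind for the *random dot product graph* (RDPG). In their experiments the rank of the estimate falls steadily as the penalty grows. In this paper, we ask how much of that decrease is guaranteed, and we construct graphs showing that the guarantees we find cannot be improved.

### 1.1. Preliminaries

Let $G$ be a simple graph on $n$ nodes with adjacency matrix $A$, degrees $d_i$, and maximum degree $\Delta$. For distinct nodes, $i\sim j$ denotes an edge and $i\not\sim j$ a nonedge. In an RDPG the edges appear independently with probabilities $P_{ij}$, where $P$ is the Gram matrix of the latent vectors.

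We write $J$ for the all-ones matrix and $\mathbf 1_S$ for the indicator vector of a set $S$. The operator, Frobenius, and Schatten 3-norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_3$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

### 1.2. Regularization and rank

For a penalty $C\ge1$, the maximum a posteriori (MAP) estimate $P^*$ of [14] maximizes

$$
\Phi(P)=\sum_{i\sim j}\log P_{ij}+\sum_{i\not\sim j}\log(1-P_{ij})-C\operatorname{tr}P \tag{REG}
$$

over $P\succeq0$ with $0\le P_{ij}\le1$ for $i\ne j$. The sums run over ordered pairs. The maximizer is unique (Corollary 2.2), so its rank depends only on $G$ and $C$.

A perfect matching gives rank $n/2$ at every penalty. Proposition 3.4 of [14] pairs this example with the observation that, for $C>\Delta$, a Gershgorin argument could at best prove $\operatorname{rank}P^*\le n/2$. That argument examines the most favorable case and does not establish the inequality. The conclusion of [14] conjectures that, with high probability, the rank can be brought down much further, perhaps to $O(\log n)$.

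### 1.3. Related work

Bhardwaj and Narayanan [2] recently determined the largest rank that a graph can force in the MAXCUT relaxation. It equals the Barvinok–Pataki bound, which is about $\sqrt{2n}$. That bound counts linear constraints and gives nothing for (REG), whose objective is nonlinear in every off-diagonal entry. Low solution rank is also known for nuclear norm regularized least squares under restricted isometry [10]. We know of no earlier nontrivial upper bound on the worst-case rank of (REG).

The dual solutions of (REG) resemble spherical codes. Rankin [12] showed that $\mathbb R^r$ contains at most $2r$ unit vectors with nonpositive inner products. Balla [1] proved that the bound $(2+o(1))r$ persists when inner products of size $o(r^{-2/3})$ are allowed, and codes of Sidelnikov [13] show that this exponent is sharp. Our Lemma 3.3 is a perturbed version of Balla's argument.

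A good code does not by itself give a graph of high rank. It must also have many nonnegative linear dependencies that fit into a graph of small degree. We obtain these from the classical Euclidean embedding of a generalized quadrangle [4, 11], and from a new configuration suggested by Denniston's maximal arcs [5].

### 1.4. Main contributions

After recalling the optimality conditions in Section 2, we show that in the worst case each unit of penalty removes only one dimension (Theorem 3.1).

Our main result concerns the regime $C>\Delta$ of [14]. The bound $n/2$ holds asymptotically when $C\gg n^{2/3}$, and the nullity is at least $(1-o(1))C^{3/2}$ when $1\ll C\ll n^{2/3}$ (Theorem 3.2). Neither exponent can be improved (Theorem 3.4). The constructions are in Section 4.

High rank also occurs at random. Random regular graphs give rank $n-o(n)$ however large the fixed ratio $C/\Delta$ is (Theorem 3.5). Finally, the rank conjecture of [14] fails in general if the estimate must remain consistent (Proposition 3.6). Section 5 lists what remains open.

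## 2. Dual certificates

We use the optimality conditions in the following form.

**Proposition 2.1** ([14, Propositions 2.2 and 2.4]). *A feasible $P$ with $\Phi(P)>-\infty$ is optimal if and only if there is a matrix $Q\succeq0$ with $Q_{ii}=C$ and $QP=0$ such that:*

1. *if $i\sim j$, then $Q_{ij}\ge-1/P_{ij}$, with equality when $P_{ij}<1$;*
2. *if $i\not\sim j$, then $Q_{ij}\le1/(1-P_{ij})$, with equality when $P_{ij}>0$.*

We call $Q$ a *certificate*. Necessity is proved in [14] by conic duality. For sufficiency, concavity gives $\Phi(P')-\Phi(P)\le-\langle Q,P'-P\rangle\le0$ for every feasible $P'$.

**Corollary 2.2.** *The program (REG) has a unique solution $P^*$. Every certificate satisfies $\operatorname{rank}Q\le n-\operatorname{rank}P^*$, and for $i\ne j$,*

$$
|Q_{ij}|\le C,\qquad Q_{ij}P^*_{ij}\ge-A_{ij},\qquad Q_{ij}(1-P^*_{ij})\le1. \tag{2.1}
$$

*Moreover, with $E_{ij}=\max(Q_{ij}-1,0)$ for $i\neq j$ and $E_{ii}=0$,*

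$$
CP^*_{ii}+\sum_jE_{ij}\le d_i,\qquad\text{and hence}\qquad P^*_{ij}\le\frac{\sqrt{d_id_j}}{C}. \tag{2.2}
$$

*Proof.* A solution exists because the superlevel sets of $\Phi$ are compact. By strict concavity, all solutions have the same off-diagonal entries, and therefore the same trace. A certificate $Q$ for one solution thus satisfies $\langle Q,P\rangle=0$, and so $QP=0$, for every solution $P$. The identity

$$
CP_{ii}+\sum_{j\ne i}Q_{ij}P_{ij}=0 \tag{2.3}
$$

then determines the diagonal.

The rank bound and (2.1) follow directly from Proposition 2.1. By (2.1) we have $Q_{ij}P^*_{ij}\ge E_{ij}-A_{ij}$. Substituting this into (2.3) gives (2.2). ∎

**Remark 2.3.** The bound $n/2$ already fails for the 5-cycle at $C=3$. The matrix $Q_{ij}=3\cos(4\pi(i-j)/5)$ certifies $P^*=(2I+(\sqrt5-1)A)/3$, which has rank 3.

## 3. Main results

### 3.1. Rank over all graphs

Let $R(n,C)$ be the largest value of $\operatorname{rank}P^*$ over all graphs on $n$ nodes.

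**Theorem 3.1.** *For all $n$ and all $C\ge1$,*

$$
C-2-\frac{2C^2}{n}\;\le\;\Big(\frac1C+\frac2{C^2}+\frac2n\Big)^{-1}\;\le\;n-R(n,C)\;\le\;\min\big(\lceil C\rceil,\lceil n/2\rceil\big).
$$

*If $n>\lceil C\rceil$, some connected graph has rank exactly $n-\lceil C\rceil$.*

In particular, $R(n,C)=n-C+O(1)$ for $C\le\sqrt n$, and $R(n,C)=n-(1+o(1))C$ for $1\ll C\ll n$.

*Proof.* The first inequality follows from $1/(1+x)\ge1-x$.

For the second, fix $i\neq j$ and write $x=Q_{ij}$ and $p=P^*_{ij}$. Since $x(1-2p)=2x(1-p)-x=x-2xp$, (2.1) gives

$$
x(1-2p)\le\min(|x|,\,2-|x|).
$$

It follows that

$$
x^2+(C+1)x(1-2p)\le C+2. \tag{3.1}
$$

This is immediate for $|x|\le1$. For $1\le|x|\le C$, the left side is at most $(|x|-1)(|x|-C)+C+2$.

On the diagonal, the left side of (3.1) is at most $2C^2+C$. Summing over all $i,j$, and using $\langle Q,J\rangle\ge0$ and $\langle Q,P^*\rangle=0$, we obtain

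$$
\|Q\|_F^2\le(C+2)n^2+2C^2n.
$$

Now apply $n-\operatorname{rank}P^*\ge\operatorname{rank}Q\ge(\operatorname{tr}Q)^2/\|Q\|_F^2$.

We turn to the examples. A matching with $\lfloor n/2\rfloor$ edges gives rank $\lfloor n/2\rfloor$, as in [14]. For the other bound we may assume $n\ge m:=\lceil C\rceil+1$. Write $n=km+\ell$ with $0\le\ell<m$. Take the complete multipartite graph on $V=V_1\cup\dots\cup V_m$ with parts of size $k$. For each $g\le\ell$, add a node $a_g$ adjacent exactly to $V_g$.

Let $y_1,\dots,y_m$ be unit vectors forming a regular simplex centered at the origin. Assign $y_g$ to every node of $V_g$ and $-y_g$ to $a_g$; pendant nodes are treated similarly in [2]. Let $Q$ be $C$ times the resulting Gram matrix. Let $L_g$ be the Laplacian of the complete graph on $V_g$, put $v_g=\mathbf 1_{V_g}+k\mathbf 1_{\{a_g\}}$, and set

$$
P=\mathbf 1_V\mathbf 1_V^\top+\frac1C\sum_{g\le m}L_g+\frac1{kC}\sum_{g\le\ell}\big(L_g+v_gv_g^\top\big).
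$$

Each summand is positive semidefinite and is annihilated by $Q$. The off-diagonal entries are as follows, where $g\neq h$.

| Pair | Edge? | $P_{ij}$ | $Q_{ij}$ |
|---|---|---|---|
| $V_g,V_h$ | yes | $1$ | $-C/(m-1)\ge-1$ |
| $V_g,V_g$ | no | $1-1/C$ | $C$ |
| $a_g,V_g$ | yes | $1/C$ | $-C$ |
| $a_g,V_h$ | no | $0$ | $C/(m-1)\le1$ |
| $a_g,a_h$ | no | $0$ | $-C/(m-1)$ |

By Proposition 2.1, $P=P^*$. Its rank is $1+m(k-1)+\ell=n-\lceil C\rceil$. ∎

### 3.2. Rank above the maximum degree

For $C\ll n$, the graphs just constructed have degrees far above $C$. Excluding such graphs gives stronger bounds.

**Theorem 3.2.** *The following hold for all graphs, with limits taken as $n\to\infty$.*

1. *If $\Delta<C$ and $C/n^{2/3}\to\infty$, then $\operatorname{rank}P^*\le(\frac12+o(1))n$.*
2. *If $\Delta=O(C)$, $C\to\infty$, and $C=o(n^{2/3})$, then $\operatorname{rank}P^*\le n-(1-o(1))C^{3/2}$.*
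3. *If $C\ge5n/2$, then $\operatorname{rank}P^*\le n/2$. Hence $R(n,C)=\lfloor n/2\rfloor$.*

The proof uses a third moment in place of the second. The case $F=0$ of the next lemma is essentially due to Balla [1].

**Lemma 3.3.** *Let $M\succeq0$ be an $n\times n$ matrix with $M_{ii}=1+\beta$ and $M_{ij}\le\beta+F_{ij}$ for $i\ne j$, where $\beta\ge0$ and $F$ is symmetric with zero diagonal. Suppose $\operatorname{rank}M\le r\le n/2$, and put $\rho=n-r$ and $\tau=\beta n$. Then*

$$
\rho\,r^{-2/3}-\rho^{1/3}\le1+\tau+2\|F\|_3. \tag{3.2}
$$

*If $F=0$, then also $2(\rho-r)\le\tau^2(\tau+3)$.*

*Proof.* Let $N=I+\beta J-M$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $N_+$ and $N_-$ be its positive and negative spectral parts. From $I-M\preceq N\preceq I+\beta J$ we get

$$
\lambda_1\le1+\tau,\qquad\lambda_2\le1,\qquad\lambda_\rho\ge1.
$$

Thus $S=\operatorname{tr}N_+$ satisfies $S\ge\rho-1+\lambda_1\ge\rho$. There are at most $r$ negative eigenvalues, and they sum to $-S$ because $\operatorname{tr}N=0$. Therefore

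$$
\|N_-\|_3^3\ge S^3/r^2,\qquad\|N_+\|_3^3\le\lambda_1^3+S-\lambda_1.
$$

The matrix $N+F$ has nonnegative entries, so the trace of its cube is nonnegative. Equivalently, $\|(N+F)_-\|_3\le\|(N+F)_+\|_3$. By Lidskii's theorem [3, §III.4], the ordered spectra of $N$ and $N+F$ are within $\|F\|_3$ of each other in $\ell^3$. Hence $\|N_-\|_3\le\|N_+\|_3+2\|F\|_3$, and so

$$
Sr^{-2/3}-S^{1/3}\le\lambda_1+2\|F\|_3.
$$

The left side increases with $S$ for $S\ge r$, which proves (3.2).

If $F=0$, then $3S-2r\le S^3/r^2\le\lambda_1^3+S-\lambda_1$. Substituting $S\ge\rho-1+\lambda_1$ gives

$$
2(\rho-r)\le(\lambda_1-1)^2(\lambda_1+2)\le\tau^2(\tau+3).\qquad∎
$$

*Proof of Theorem 3.2.* Put $\rho=\operatorname{rank}P^*$ and $r=n-\rho$. In all three parts we may assume $r\le n/2$.

For the first two parts, apply Lemma 3.3 with $M=Q/(C-1)$, $\beta=1/(C-1)$, and $F=E/(C-1)$. By (2.2), the nonnegative matrix $E$ has row sums at most $\Delta$. Hence

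$$
\|E\|_3^3\le\|E\|\,\|E\|_F^2\le n\Delta^2\max_{i,j}E_{ij}. \tag{3.3}
$$

*Part 1.* Given $i\neq j$, label them so that $P^*_{ii}\ge P^*_{jj}$, and hence $P^*_{ii}\ge P^*_{ij}$. Since $\Delta<C$, (2.2) gives $E_{ij}\le C(1-P^*_{ij})$. Also $E_{ij}(1-P^*_{ij})\le1$ by (2.1). Thus $E_{ij}\le\sqrt C$, and (3.3) yields $\|F\|_3=o(n^{1/3})$. As $\tau=o(n^{1/3})$, (3.2) becomes

$$
\rho^{1/3}\big((\rho/r)^{2/3}-1\big)=o(n^{1/3}).
$$

It follows that $\rho/r\to1$.

*Part 2.* We may assume $r\le C^{3/2}=o(n)$. Since $E_{ij}\le C$, (3.3) yields $\|F\|_3=O(n^{1/3})$. As $n^{1/3}=o(n/C)$, (3.2) becomes $nr^{-2/3}\le(1+o(1))n/C$, which is the claim.

*Part 3.* By (2.1) and (2.2), $Q_{ij}\le\eta:=C/(C-\Delta)$ for $i\ne j$. Apply the lemma with $M=Q/(C-\eta)$, $\beta=1/(C-\Delta-1)$, and $F=0$. Then $\tau\le n/(C-n)\le2/3$, so $\rho-r\le22/27<1$. ∎

The next theorem shows that the first two parts are sharp. We prove it in Section 4.

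**Theorem 3.4.** *Each of the following holds along a sequence of graphs and penalties with $n\to\infty$.*

1. *$\Delta<C$, $\;C\ge n^{2/3}/4$, and $\operatorname{rank}P^*\ge(\frac23-o(1))n$.*
2. *$\Delta<C$, $\;C=(1+o(1))n^{4/7}$, and $\operatorname{rank}P^*\ge n-O(C^{3/2}\sqrt{\log C})=n-o(n)$.*
3. *$\Delta\le(1+o(1))C$, $\;C=(1+o(1))n^{4/7}$, and $\operatorname{rank}P^*\ge n-C^{3/2}$.*

Part 1 shows that the condition $C/n^{2/3}\to\infty$ cannot be weakened to $C=\Omega(n^{2/3})$. Part 2 shows that the exponent $3/2$ is optimal under the exact hypothesis $C>\Delta$ of [14]. Part 3 shows that the leading constant in Theorem 3.2(2) is optimal too.

### 3.3. Rank for random graphs

In the examples of Theorem 3.4 the penalty is close to the maximum degree. One might hope to restore the bound $n/2$ by taking $C$ to be a large function of $\Delta$. No such function exists.

**Theorem 3.5.** *Fix $d\ge3$ and $C>d$. For a uniformly random $d$-regular graph on $n$ nodes, $\operatorname{rank}P^*=n-o(n)$ with high probability.*

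The proof is in Appendix B. It shows that $P^*$ is close to $f(A)$ for a nonzero analytic function $f$, which can be small on only a small part of the spectrum of $A$.

We next consider an RDPG that satisfies the assumption $\frac1n\le P_{ij}\le1-\frac1n$ used for consistency in [14]. Split the nodes into a small block of size $\lfloor n/50\rfloor$ and a large block. Let $P_{ij}=1-\frac1n$ within blocks and $P_{ij}=\frac1n$ across them. For large $n$, this $P$ is positive semidefinite of rank two.

**Proposition 3.6.** *With high probability in this model, every $C\ge1$ satisfies*

$$
\operatorname{rank}P^*\ge n/16\qquad\text{or}\qquad\|P^*-P\|\ge n/100.
$$

*Proof.* The graph $G$ arises from two disjoint cliques by flipping the pairs in a random graph $H\sim G(n,1/n)$. Let $m$ count the isolated edges of $H$ inside the large block. Its mean is $(0.98^2/(2e^2)+o(1))n>0.064n$, and its variance is $O(n)$. So with high probability $m>n/16+1$ and $H$ has maximum degree at most $\log n$.

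Suppose $C\le n/16$. These $m$ pairs are nonedges of $G$. Permuting the pairs, or swapping the two nodes of one pair, is an automorphism of $G$. By uniqueness, the submatrix of $P^*$ on these $2m$ nodes has a constant $a$ on the diagonal, a constant $b<1$ on the pairs, and a constant $c\le a$ elsewhere. Thus $a-b$ is an eigenvalue of this submatrix with multiplicity at least $m$.

If $a=b$, then $c<1$, so $Q_{ij}=-1/c<-1$ on every edge among these nodes. The entries of the corresponding submatrix of $Q$ then sum to at most $2m(2C-2m+2)<0$. This contradicts $Q\succeq0$. Hence $\operatorname{rank}P^*\ge m$.

Suppose instead that $C>n/16$. Nodes in the small block have degree at most $n/48$, so $P^*_{ij}\le1/3$ throughout that block by (2.2). Testing $P-P^*$ against the indicator of the block gives $\|P^*-P\|\ge(\frac23-\frac1n)\lfloor n/50\rfloor\ge n/100$ for large $n$. ∎

**Remark 3.7.** The event does not depend on $C$, so the proposition covers penalties chosen by cross validation. On the same event, summing absolute values along rows gives $\|A-P\|\le2+\log n$. The best rank-two approximation of $A$ therefore has error $O(\log n)$.

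## 4. Extremal constructions

### 4.1. From simplices to graphs

Our graphs are edge-disjoint unions of cliques, and the certificate represents each clique by a regular simplex.

**Definition 4.1.** Let $1\le s\le C$. An *$(s,C)$-system* consists of a set of $n$ points, a family $\mathcal L$ of $(s+1)$-subsets called lines, and an $n\times n$ matrix $\Gamma\succeq0$ with unit diagonal, such that:

- two lines share at most one point;
- $\Gamma_{ij}=-1/s$ for distinct points on a common line;
- $\Gamma_{ij}\le1/C$ for all $i\ne j$.

Its *dimension* is $D=\dim\operatorname{span}\{\mathbf 1_L:L\in\mathcal L\}$. It is *transitive* if the permutations preserving $\mathcal L$ act transitively on the points.

**Lemma 4.2.** *In an $(s,C)$-system, let $\mathcal M\subseteq\mathcal L$, and let $G$ be the union of the cliques on the lines of $\mathcal M$. Then*

$$
P^*=\frac sC\sum_{L\in\mathcal M}\mathbf 1_L\mathbf 1_L^\top.
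$$

*Proof.* Call the right side $P$, and put $Q=C\Gamma$. Every line satisfies $\mathbf 1_L^\top\Gamma\mathbf 1_L=0$, so $\Gamma\mathbf 1_L=0$ and $QP=0$. On edges, $P_{ij}=s/C\le1$ and $Q_{ij}=-C/s$. On nonedges, $P_{ij}=0$ and $Q_{ij}\le1$. Now apply Proposition 2.1. ∎

Taking all the lines would make the degrees too large. We therefore choose linearly independent lines that are spread evenly over the points.

**Lemma 4.3.** *Consider a transitive $(s,C)$-system with $s$ sufficiently large and $n\le s^5$. Let $\theta=6\sqrt{(\log s)/s}$ and $\frac12\le\kappa\le D/n$. Then some graph on its points has*

$$
\Delta\le(1+\theta)\kappa s(s+1),\qquad\operatorname{rank}P^*\ge(1-\theta)\kappa n.
$$

*If $\kappa=D/n$, the rank can be taken to be $D$.*

*Proof.* Let $B$ be the point-line incidence matrix, and let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal L}$ onto its row space. The determinantal measure with kernel $\Pi$ gives each $D$-subset of $\mathcal L$ probability equal to the corresponding principal minor of $\Pi$ [8]. It is supported on bases of the column space of $B$. Sample such a basis, and keep each of its lines independently with probability $\kappa n/D$. Call the result $\mathcal M$.

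Under a determinantal measure with symmetric kernel, the number of sampled elements in any fixed set is distributed as a sum of independent Bernoulli variables [7, Theorem 7]. Independent thinning preserves this property. In particular, it holds for the number $Z_i$ of lines of $\mathcal M$ through the point $i$.

The law of $\mathcal M$ is invariant under the symmetries of $\mathcal L$, so $\mathbb EZ_i=\kappa(s+1)\ge s/2$ for every $i$. Chernoff's inequality gives

$$
\mathbb P\big[|Z_i-\mathbb EZ_i|>\theta\,\mathbb EZ_i\big]\le2e^{-\theta^2s/6}=2s^{-6}.
$$

Some outcome avoids all $n$ of these events. The graph of Lemma 4.2 then has degrees $sZ_i$ and rank $|\mathcal M|=\sum_iZ_i/(s+1)$, which gives both bounds. If $\kappa=D/n$, no line of the basis is discarded. ∎

### 4.2. Generalized quadrangles

In a generalized quadrangle of order $(s,t)$, each line has $s+1$ points, each point lies on $t+1$ lines, and two lines share at most one point. In addition, each point off a line is collinear with exactly one point of that line. There are $n=(s+1)(st+1)$ points. For every prime power $q$, the Hermitian quadrangle $H(4,q^2)$ has order $(q^2,q^3)$ and a point-transitive automorphism group [11].

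**Proposition 4.4.** *A generalized quadrangle of order $(s,t)$ is an $(s,s^2)$-system with $n-D\le s^3$.*

*Proof.* Let $K$ be the adjacency matrix of the collinearity graph, and put

$$
\Gamma=I-\frac Ks+\frac{J-I-K}{s^2}.
$$

The axioms give $\Gamma B=0$ and $BB^\top=(t+1)I+K$. On $\ker B^\top$, therefore, $K$ acts as $-(t+1)$. Also $J$ vanishes there, because the all-ones vector lies in the range of $B$. So $\Gamma$ is $(s+1)(s+t)/s^2$ times the projection onto $\ker B^\top$. In particular $\Gamma\succeq0$, and taking traces gives $n-D=s^2(st+1)/(s+t)\le s^3$. ∎

*Proof of Theorem 3.4, parts 2 and 3.* Use $H(4,q^2)$ with $q\to\infty$. Then $s=q^2$, $C=q^4$, and $n=(q^2+1)(q^5+1)$, so $D/n\ge1-s^{-1/2}$. Lemma 4.3 with $\kappa=D/n$ proves part 3.

With $\kappa=1-2\theta$, the lemma gives $\Delta\le(1-\theta)s(s+1)<C$ and nullity at most $3\theta n=O(q^6\sqrt{\log q})$. This proves part 2. ∎

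### 4.3. A system at the threshold

To exceed rank $n/2$ with $\Delta<C$, Lemma 4.3 needs both $D/n$ and $C/s^2$ to stay above $1/2$. To reach the threshold, it also needs $n=O(s^3)$. We meet all three requirements in characteristic two, by taking half of the points on each affine line whose direction lies on a conic. The construction is carried out in Appendix A.

**Proposition 4.5.** *For every power of two $q\ge8$, there is a transitive $(s,C)$-system with*

$$
n=\frac{q^3}2,\qquad s=\frac q2-1,\qquad C=\frac{(q-2)(q-3)}6=\frac{s(2s-1)}3,\qquad D>\frac{3n}4.
$$

*Proof of Theorem 3.4, part 1.* Apply Lemma 4.3 to these systems with $\kappa=\frac23(1-2\theta)$. For large $q$ we get $\Delta\le\frac23(1-\theta)s(s+1)<C$, and the rank is at least $(\frac23-o(1))n$. Finally, $C/n^{2/3}\to2^{2/3}/6>1/4$. ∎

## 5. Conclusions

The matching example of [14] is asymptotically the worst case for $C>\Delta$ once $C\gg n^{2/3}$, and this order is best possible. For smaller penalties, the guaranteed rank reduction has exponent $3/2$ in $C$. Without a degree assumption it is only about $C$.

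We leave two gaps. For unrestricted graphs with $\varepsilon n\le C<n$, Theorem 3.1 determines $n-R(n,C)$ only within a factor of $2+o(1)$. Also, the largest exponent $\gamma$ for which rank $n-o(n)$ is possible with $\Delta<C=n^{\gamma+o(1)}$ lies between $4/7$ and $2/3$, and we have not determined it. All of our results concern exact rank, and they do not rule out accurate low-rank approximations of $P^*$.

## Appendix A. Construction of the threshold system

*Proof of Proposition 4.5.* Let $\mathbb F=\mathbb F_q$, and let $\operatorname{Tr}$ be its trace to $\mathbb F_2$. Put $\chi(a)=(-1)^{\operatorname{Tr}a}$ and $\Lambda=\ker\operatorname{Tr}$. We use the standard facts $\chi(a^2)=\chi(a)$ and $\Lambda=\{\mu+\mu^2:\mu\in\mathbb F\}$.

On $V=\mathbb F_{q^2}$, define the $\mathbb F$-valued functions

$$
|x|=\sqrt{x^{q+1}},\qquad\langle x,y\rangle=xy^q+x^qy.
$$

The form $\langle\cdot,\cdot\rangle$ is $\mathbb F$-bilinear, alternating, and nondegenerate. We have $|\lambda x|=\lambda|x|$ for $\lambda\in\mathbb F$, and $|x+y|^2=|x|^2+|y|^2+\langle x,y\rangle$. The function $|x|$ vanishes only at $0$ and takes each nonzero value $q+1$ times.

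*Points and lines.* The points are the elements of the group $X=V\times\Lambda$. The lines are the cosets of the subgroups

$$
T_u=\{(\lambda u,\lambda):\lambda\in\Lambda\},\qquad|u|=1.
$$

These subgroups have order $q/2$ and intersect pairwise trivially. Translations act transitively on the points. The characters of $X$ are

$$
\psi_{y,w}(x,z)=\chi(\langle x,y\rangle+zw),\qquad(y,w)\in V\times\mathbb F,
$$

and each arises from exactly two pairs, $(y,w)$ and $(y,w+1)$.

*The matrix $\Gamma$.* Put $\omega(y,w)=0$ for $w\in\{0,1\}$, and otherwise put

$$
\omega(y,w)=\Big(1+\chi\Big(\frac{|y|}w\Big)\Big)\Big(1+\chi\Big(\frac{|y|}{w+1}\Big)\Big)\in\{0,4\}.
$$

Let $g=\sum_{y,w}\omega(y,w)\psi_{y,w}$ and $\Gamma_{ij}=g(i-j)/g(0)$. Since $\omega\ge0$, we have $\Gamma\succeq0$.

To evaluate $g(x,z)$, write $a=|x|$. For $v\in\mathbb F\setminus\{0\}$, completing the square gives

$$
\sum_y\chi\Big(\frac{|y|}v+\langle x,y\rangle\Big)=\chi(v^2a^2)\sum_y\chi\Big(\frac{|y+v^2x|^2}{v^2}\Big)=-q\,\chi(va).
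$$

Expand $\omega$ using $\frac1w+\frac1{w+1}=\frac1{w^2+w}$. With brackets denoting indicators, we obtain

$$
g(x,z)=\sum_{w\ne0,1}\chi(zw)\Big(q^2[x=0]-q\chi(aw)-q\chi(a(w+1))-q\chi(a(w^2+w))\Big).
$$

Now sum over all $w\in\mathbb F$, using $\chi(aw^2)=\chi(\sqrt a\,w)$, and subtract the terms $w=0$ and $w=1$. Because $\chi(z)=1$, each of those two terms equals $q^2[x=0]-q(2+\chi(a))$. The result is

$$
g(x,z)=q^3[x=0,z=0]-2q^2[x=0]-2q^2[z=a]-q^2[z=a+\sqrt a]+2q(2+\chi(a)).
$$

Hence $g(0)=q(q-2)(q-3)$, and $g\le6q=g(0)/C$ away from the origin. On $T_u\setminus\{0\}$ we have $z=a\ne0$, so $g=-2q(q-3)=-g(0)/s$. This verifies Definition 4.1.

*The dimension.* A character that is trivial on some $T_u$ lies in the span of the line indicators. The character $\psi_{y,w}$ is trivial on $T_u$ exactly when $\langle u,y\rangle\in\{w,w+1\}$. We claim that such a $u$ exists whenever $\omega(y,w)=0$.

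If $w\in\{0,1\}$, take $u=y/|y|$, or any $u$ with $|u|=1$ if $y=0$.

Otherwise $\chi(|y|/v)=-1$ for some $v\in\{w,w+1\}$, and in particular $y\neq0$. Choose $u_0$ with $\langle u_0,y\rangle=v$. For $\lambda\in\mathbb F$, the vector $u_0+\lambda y$ also pairs with $y$ to give $v\neq0$, so it is nonzero. Moreover,

$$
|u_0+\lambda y|^2=|u_0|^2+v\lambda+|y|^2\lambda^2.
$$

As $\lambda$ varies, these values fill a coset of the index-two subgroup $(v^2/|y|^2)\Lambda$. The coset omits $0$, so it is the complement of the subgroup. It contains $1$ because $\chi(|y|^2/v^2)=-1$. This proves the claim.

Exactly $g(0)/4$ pairs $(y,w)$ have $\omega\ne0$, and they index $g(0)/8<n/4$ characters. Therefore $D>3n/4$. ∎

## Appendix B. Proof of the random regular bound

*Proof of Theorem 3.5.* Let $\mathcal I=[-2\sqrt{d-1},2\sqrt{d-1}]$. With high probability, a random $d$-regular graph has $o(n)$ cycles of each fixed length. By Friedman's theorem [6], with high probability all its eigenvalues except the largest lie within $o(1)$ of $\mathcal I$. It thus suffices to rule out a deterministic sequence of graphs with these two properties for which $P=P^*$ has nullity at least $\delta n$, where $\delta>0$ is fixed.

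Along such a sequence, the empirical spectral distribution of $A$ converges weakly to the Kesten–McKay law, which has a density on $\mathcal I$ [9]. Constants in $O(\cdot)$ below depend only on $d$ and $C$.

By (2.2), all entries of $P$ are at most $d/C<1$. Proposition 2.1 then gives $P_{ij}\ge1/C$ on edges, and (2.3) becomes

$$
CP_{ii}+\sum_{j\not\sim i}\frac{P_{ij}}{1-P_{ij}}=d. \tag{B.1}
$$

In particular, the row sums of $P$ are at most $3d$.

*Step 1: a limiting analytic function.* The matrix counting nonbacktracking walks of length $k$ is $h_k(A)$, where

$$
h_0=1,\qquad h_1=x,\qquad h_2=x^2-d,\qquad h_{k+1}=xh_k-(d-1)h_{k-1}\quad(k\ge2).
$$

Its row sums are $n_0=1$ and $n_k=d(d-1)^{k-1}$. For fixed $k$, it agrees with the indicator matrix of distance $k$ outside $o(n)$ rows. Pass to a subsequence along which

$$
p_k=\lim_{n\to\infty}\frac{\langle P,h_k(A)\rangle}{n\,n_k}
$$

exists for every $k$. Then $0\le p_k\le d/C$, $\;p_1\ge1/C$, and $\sum_kn_kp_k\le3d$.

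Write $x=\sqrt{d-1}\,(w+w^{-1})$ and $U_k=\sum_{j=0}^kw^{k-2j}$. For $k\ge2$,

$$
h_k(x)=(d-1)^{k/2}\Big(U_k-\frac{U_{k-2}}{d-1}\Big).
$$

For complex $w$ with $1\le|w|\le(d-1)^{1/4}$, this gives $|h_k(x)|\le2(k+1)(d-1)^{3k/4}=O(n_k)$. The corresponding values of $x$ fill a solid ellipse $\Omega$ with $\mathcal I$ in its interior. So $f=\sum_kp_kh_k$ converges uniformly on $\Omega$ and is analytic near $\mathcal I$.

Let $\pi$ be a uniformly random covering map from the $d$-regular tree $T$ to $G$. It sends each path of length $k$ to a uniformly random nonbacktracking walk. The positive semidefinite kernels $\mathbb E\,P_{\pi(u)\pi(v)}$ on $T$ therefore converge pointwise to $p_{\operatorname{dist}(u,v)}$. This is the kernel of the operator $f(A_T)$, where $A_T$ is the adjacency operator of $T$ and has spectrum $\mathcal I$. Hence $f\ge0$ on $\mathcal I$. Since $p_1>0$, the function $f$ is not identically zero, so it has finitely many zeros in $\mathcal I$.

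*Step 2: a feasible competitor.* Fix $0<\varepsilon<1$, and choose any $K\ge2$ for which $f_K=\sum_{k\le K}p_kh_k$ is within $\varepsilon$ of $f$ on $\Omega$. Since $f_K(d)\ge0$, the eigenvalue assumption gives $f_K(A)+2\varepsilon I\succeq0$ for large $n$.

Call a node *bad* if its ball of radius $K$ does not induce a tree. There are $o(n)$ bad nodes. In $f_K(A)+2\varepsilon I$, set their rows and columns to zero. Then add $\frac12\mathbf 1_e\mathbf 1_e^\top$ for every edge $e$ with a bad endpoint. The resulting matrix $M$ is feasible, and

$$
\Phi(M)=n\phi_K-2C\varepsilon n+o(n),\qquad\phi_K=d\log p_1+\sum_{k=2}^Kn_k\log(1-p_k)-Cp_0.
$$

We now bound $\Phi(P)$ from above. Both $\log x$ and $\log(1-x)$ have second derivative at most $-1$ on $(0,1)$. For each $1\le k\le K$, expand the terms at distance $k$ around $p_k$; the linear terms sum to $o(n)$. At larger distances, use $\log(1-x)\le-x$. Since $\Phi(P)\ge\Phi(M)$, we obtain

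$$
\frac12\sum_{1\le\operatorname{dist}(i,j)\le K}\big(P_{ij}-p_{\operatorname{dist}(i,j)}\big)^2+\sum_{\operatorname{dist}(i,j)>K}P_{ij}\le2C\varepsilon n+o(n). \tag{B.2}
$$

Here $\varepsilon$ may be arbitrarily small and $K$ arbitrarily large. So for each fixed $k\ge1$,

$$
\sum_{\operatorname{dist}(i,j)=k}(P_{ij}-p_k)^2=o(n). \tag{B.3}
$$

*Step 3: the diagonal and the kernel.* Fix $\varepsilon$ and $K$ as in Step 2, and put

$$
c_K=\frac1C\Big(d-\sum_{k=2}^K\frac{n_kp_k}{1-p_k}\Big).
$$

In (B.1), control the terms at distance at most $K$ by (B.3) and Cauchy–Schwarz, and the remaining terms by (B.2). This gives $\sum_i|P_{ii}-c_K|=O(\varepsilon n)$ for large $n$. The mean of the $P_{ii}$ tends to $p_0$, so also $\sum_i|P_{ii}-p_0|=O(\varepsilon n)$. All entries of $P$ lie in $[0,1]$, and the bad rows contribute $o(n)$. Combining this with (B.2), we get

$$
\|P-f_K(A)\|_F^2=O(\varepsilon n).
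$$

The matrix $P$ has at least $\delta n$ zero eigenvalues. By the Hoffman–Wielandt inequality, at least $\delta n/2$ eigenvalues $\lambda$ of $A$ then satisfy $|f_K(\lambda)|=O(\sqrt{\varepsilon/\delta})$. Hence, for a constant $c$ independent of $\varepsilon$, the closed set

$$
\{x\in\mathcal I:|f(x)|\le c\sqrt{\varepsilon/\delta}\}
$$

has Kesten–McKay measure at least $\delta/2$. Letting $\varepsilon\to0$ shows that the finite zero set of $f$ in $\mathcal I$ has positive measure, a contradiction. ∎
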